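# Sharp Phase Transitions of the Outer Approximation Algorithm for Sparse Ridge Regression with Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many iterations the outer approximation algorithm takes on one class of random convex mixed-integer nonlinear programs. The class is sparse ridge regression with a Gaussian design, $p$ binary variables, a planted sign vector with $k=p^{\beta+o(1)}$ nonzero entries ($0<\beta<1$), noise variance $O(k)$, a fixed ridge weight, and a sample size of order $k\log p$. The master program is written in the binary variables, and the algorithm starts from the empty support. Two explicit thresholds for the sample size separate three phases, each of which holds with probability tending to one. Above the upper threshold, the algorithm terminates exactly after a bounded number of iterations. Between the thresholds, two iterations reach any fixed relative tolerance, but exact termination takes $\exp(p^{\gamma+o(1)})$ iterations, with an explicit $\gamma>0$. Below the lower threshold, $\exp(\Omega(k))$ iterations are needed even for a small fixed tolerance. The lower bounds also hold for every choice of linearization points, and for every branch-and-bound tree that uses the same continuous relaxation with arbitrary disjunctions on the binary variables.

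**Keywords** MINLP · Outer approximation · Phase transition · Sparse regression · Branch-and-bound

**Mathematics Subject Classification** 90C11 · 90C25 · 90C60 · 62J07

## 1 Introduction

A convex mixed-integer nonlinear program (MINLP) becomes a convex program once its integrality requirements are dropped. Outer approximation (OA) solves it by alternating between a convex subproblem, in which the discrete variables are fixed, and a mixed-integer linear master program built from the linearizations collected so far. The method is due to Duran and Grossmann [1] and Fletcher and Leyffer [2]; see also [3]. Wei and Ali [4] proved that it remains finite with arbitrary subgradients when the data are differentiable in the continuous variables only. Recent work treats nonsmooth data [5] and the failure of constraint qualifications [6].

The convergence proofs in [1,2,4] bound the number of iterations by the number of discrete assignments, which is the cost of enumeration. This bound is attained in the worst case [2,7], and no first-order method avoids an exponential worst case [8]. Yet OA is used because it often stops far earlier. The question left by the convergence theory is when this happens.

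Bertsimas and Van Parys [9] found striking numerical evidence on this question. They applied OA to sparse ridge regression, which can be written as

$$
\min_{x,y}\ \|b-Ax\|^2+\lambda\sum_{i=1}^p\frac{x_i^2}{y_i},\quad\text{s.t. } x\in\mathbb R^p,\ \ y\in Y:=\Big\{y\in\{0,1\}^p:\sum_i y_i\le k\Big\}, \tag{1}
$$

with $A\in\mathbb R^{n\times p}$. On random data they observed a phase transition: the algorithm is slow for small $n$ and becomes very fast once $n$ is large enough. To our knowledge, no such transition has been proved for OA.

The closest result is that of Pilanci, Wainwright and El Ghaoui [10]. They characterized exactness of the continuous relaxation of (1) and gave a sufficient sample size up to a constant factor. Exactness means that one suitable linearization proves optimality. It does not say how soon OA finds that linearization, or what happens when exactness fails. Sharp thresholds are known for $\ell_1$ methods [11,12] and for the statistical performance of best subset selection [13], but they do not concern OA. For linear integer programs, Dey, Dubey and Molinaro obtained polynomial branch-and-bound trees on certain random instances [14] and exponential lower bounds for trees with general disjunctions [15].

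We prove that OA has two transitions on (1) and locate both. We take Gaussian data with a planted sign vector, a fixed $\lambda>0$, sparsity $k=p^{\beta+o(1)}$ and noise variance $\sigma^2=O(k)$. Put $\alpha:=\lambda/(1+\lambda)$ and let

$$
n=(2r+o(1))\,(k+\sigma^2/\alpha^2)\log p \tag{2}
$$

for a fixed $r>0$. For OA in the variables $y$, started at $y=0$, the following statements hold with probability tending to one (Theorem 3.7).

- If $r>(1+\alpha\sqrt\beta)^2$, the algorithm terminates exactly after a number of iterations bounded in terms of $\beta$ alone.
- If $1-\beta<r<(1+\alpha\sqrt\beta)^2$, two iterations reach any fixed relative tolerance. Exact termination takes $\exp(p^{\gamma+o(1)})$ iterations, where $\gamma$ solves
$$
\sqrt{1-\gamma}+\alpha\sqrt{\beta-\gamma}=\sqrt r. \tag{3}
$$
- If $r<1-\beta$, even a small fixed relative tolerance takes $\exp(\Omega(k))$ iterations.

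The lower bounds apply to all linearization points and to all branch-and-bound trees in $y$ that use the same relaxation. Hence warm starts, stabilization and branching cannot improve the exponent $\gamma$ attained by the classical algorithm.

The upper bounds rest on the observation that every master solution is controlled by a single cut, namely the one that is highest at the planted assignment. This gives a contraction similar to those used for iterative hard thresholding [16]. The lower bounds replace the midpoint arguments of [7,15] by a standard estimate for conditional means of product measures. The tail counts behind (3) are of the kind used for marginal regression in [17].

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathrm{Id}$ for the identity matrix, and $\mathbf 1$ for the all-ones vector. For an index set $U$, $A_U$ is the corresponding column submatrix and $u_U$ the corresponding subvector. In (1), $x_i^2/0$ is $0$ if $x_i=0$ and $+\infty$ otherwise.

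For $y\in[0,1]^p$, define

$$
H(y):=\mathrm{Id}+\lambda^{-1}A\operatorname{diag}(y)A^T,\quad \rho(y):=H(y)^{-1}b,\quad u(y):=A^T\rho(y),\quad v(y):=\langle b,\rho(y)\rangle. \tag{4}
$$

The subproblem $P(y)$ obtained by fixing $y$ in (1) has the solution $x_i=y_iu_i(y)/\lambda$, the residual $\rho(y)$ and the value $v(y)$; see [9,10]. Thus (1) has the optimal value $v^*:=\min_Y v$. The linearization of $v$ at $z\in[0,1]^p$ is

$$
L_z(y):=v(z)-\lambda^{-1}\sum_i u_i(z)^2(y_i-z_i).
$$

Let $y,z\in[0,1]^p$ and $h:=\operatorname{diag}(y-z)u(z)$. From $H(y)\rho(y)=H(z)\rho(z)=b$ we obtain successively

$$
\rho(y)-\rho(z)=-\lambda^{-1}H(y)^{-1}Ah, \tag{5}
$$

$$
v(y)-v(z)=-\lambda^{-1}\sum_i(y_i-z_i)u_i(y)u_i(z), \tag{6}
$$

$$
v(y)-L_z(y)=\lambda^{-2}\langle Ah,H(y)^{-1}Ah\rangle. \tag{7}
$$

In particular, $v$ is convex and nonincreasing in each variable. The function $L_z$ is also a linearization of the objective of (1) at the solution of $P(z)$, with a subgradient whose $x$-component is zero.

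For $0\le\varepsilon<1$, an *$\varepsilon$-certificate* is a family of convex subsets of $\operatorname{conv}Y$ that covers $Y$ and on each of which $v\ge(1-\varepsilon)v^*$. Let $\kappa(\varepsilon)$ be the least number of sets in such a family. This number bounds two kinds of optimality proofs from below.

- If $\min_{y\in Y}\max_{l\le t}L_{z_l}(y)\ge(1-\varepsilon)v^*$ for some points $z_l\in[0,1]^p$, then $t\ge\kappa(\varepsilon)$. Indeed, the sets $\{y\in\operatorname{conv}Y:L_{z_l}(y)\ge(1-\varepsilon)v^*\}$ form an $\varepsilon$-certificate.
- Consider a branch-and-bound tree with root $\operatorname{conv}Y$, whose nodes are convex subsets of the root, and in which the children of each node cover its points of $Y$. Suppose that nodes are bounded by minimizing $v$ or a minorant of $v$. If the tree proves the bound $(1-\varepsilon)v^*$, its leaves form an $\varepsilon$-certificate.

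We use three standard probabilistic facts. First, if $\Gamma$ is an $N\times N'$ matrix with independent $\mathcal N(0,1)$ entries and $t\ge0$, then by [18, Theorem II.13],

$$
\Pr\big(\|\Gamma\|>\sqrt N+\sqrt{N'}+t\big)\le e^{-t^2/2},\qquad \Pr\big(s_{\min}(\Gamma)<\sqrt N-\sqrt{N'}-t\big)\le e^{-t^2/2}, \tag{8}
$$

where $s_{\min}(\Gamma):=\min_{\|\xi\|=1}\|\Gamma\xi\|$.

Second, let $\Sigma$ be a symmetric $N\times N$ matrix with $\|\Sigma\|\le1$. If $\xi$ is uniform on the unit sphere or has the law $\mathcal N(0,\mathrm{Id}/N)$, then for an absolute constant $c>0$,

$$
\Pr\big(|\langle\xi,\Sigma\xi\rangle-\operatorname{tr}\Sigma/N|>t\big)\le2e^{-cNt^2},\qquad 0<t\le1; \tag{9}
$$

see [19, Theorems 5.1.4 and 6.2.1].

Third, for fixed $0<a<a'\le\infty$, a standard normal variable lies between $a\sqrt{2\log p}$ and $a'\sqrt{2\log p}$ with probability $p^{-a^2+o(1)}$.

## 3 Main Results

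We first bound the size of certificates and describe the cuts near the planted assignment. We then state the algorithm and count its iterations. The following assumptions hold throughout.

(A1) *The entries of $A$ are independent $\mathcal N(0,1/n)$ variables, and $b=Ax^\circ+w$. The vector $x^\circ\in\{-1,0,1\}^p$ is deterministic with support $S^\circ$ of size $k$. The noise $w\sim\mathcal N(0,\sigma^2\mathrm{Id}/n)$ is independent of $A$.*

(A2) *The numbers $\lambda>0$ and $\beta\in\,]0,1[$ are fixed, $p\to\infty$, $k=p^{\beta+o(1)}$, and $\sigma^2=O(k)$.*

(A3) *The sample size satisfies (2) for a fixed $r>0$.*

Assumption (A1) is the usual model with standard normal regressors and noise variance $\sigma^2$, divided by $\sqrt n$. The case $\sigma=0$ is allowed. By (A2) and (A3), $n$ has order $k\log p$.

We write *w.h.p.* for "with probability tending to one". The letters $c,C$ denote positive constants that do not depend on $p$ and may change from line to line. A random term $o(1)$ is w.h.p. bounded by a deterministic null sequence, uniformly in the indices and assignments concerned.

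Changing the signs of columns of $A$ changes neither $v$ nor the law of $A$. We may therefore assume that $x^\circ=y^\circ$, the indicator vector of $S^\circ$. Let us set

$$
B:=A_{S^\circ},\qquad G:=B^TB,\qquad u^\circ:=u(y^\circ).
$$

For $y\in Y$, let

$$
M(y):=S^\circ\setminus\operatorname{supp}y,\quad F(y):=\operatorname{supp}y\setminus S^\circ,\quad m(y):=|M(y)|,\quad d(y):=v(y^\circ)-L_y(y^\circ).
$$

Thus $M(y)$ contains the missed indices and $F(y)$ the false ones, with $|F(y)|\le m(y)$. The number $d(y)\ge0$ is the error at $y^\circ$ of the cut taken at $y$.

By (8) and a union bound, there is a constant $\Lambda$ such that w.h.p.

$$
\|G-\mathrm{Id}\|=o(1),\qquad \|A_U\|^2\le\Lambda\ \ (|U|\le2k),\qquad ck\le\|\rho(y)\|^2\le v(y)\le Ck\ \ (y\in Y). \tag{10}
$$

The last statement uses $\|b\|^2=(1+o(1))(k+\sigma^2)$ and $\mathrm{Id}\preceq H(y)\preceq(1+\Lambda/\lambda)\mathrm{Id}$.

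We say that $y\in Y$ has *$q$ exchanges with constants $\mu,K>0$* if there are a set $I\subset\operatorname{supp}y$ and a set $J$ disjoint from $\operatorname{supp}y$, with $|I|=|J|=q$, such that

$$
u_i(y)^2+\mu\le u_j(y)^2\le K^2\qquad\text{for all } i\in I,\ j\in J.
$$

The first theorem shows that exchanges at an optimal assignment force large certificates.

**Theorem 3.1** *Suppose that (10) holds and that an optimal assignment $y^*$ has $q\ge1$ exchanges with constants $\mu,K$. Then there is $c>0$, depending only on $\mu,K,\Lambda,\lambda$, such that $\kappa(\varepsilon)\ge e^{cq}$ whenever $\varepsilon v^*\le cq$.*

*Proof* Write $I=\{i_1,\dots,i_q\}$ and $J=\{j_1,\dots,j_q\}$. For $\xi\in[0,1]^q$, put $y(\xi):=y^*+\sum_l\xi_l(e_{j_l}-e_{i_l})$, where the $e_i$ are the unit vectors. Since $H\succeq\mathrm{Id}$, identity (7) gives

$$
v(y(\xi))\le v^*-a_1\sum_l\xi_l+a_2\|\xi\|^2,\qquad a_1:=\frac\mu\lambda,\quad a_2:=\max\Big\{a_1,\frac{2\Lambda K^2}{\lambda^2}\Big\}. \tag{11}
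$$

Let $\nu:=a_1/(9a_2)$, and let $Z\in\{0,1\}^q$ have independent coordinates with mean $\nu$. Then $y(Z)\in Y$. Hence one set $\Omega$ of a smallest $\varepsilon$-certificate contains $y(Z)$ with probability at least $1/\kappa$, where $\kappa:=\kappa(\varepsilon)$.

Put $\xi:=\mathbb E[Z\mid y(Z)\in\Omega]$ and $\zeta:=\xi-\nu\mathbf 1$. By convexity, $y(\xi)\in\Omega$. Jensen's inequality and Hoeffding's lemma yield

$$
\kappa^{-1}e^{4\|\zeta\|^2}\le\mathbb E\,e^{4\langle\zeta,Z-\nu\mathbf 1\rangle}\le e^{2\|\zeta\|^2},
$$

so $\|\zeta\|^2\le\frac12\log\kappa$.

Suppose that $\log\kappa<\nu^2q/2$. Then $\|\zeta\|\le\nu\sqrt q/2$, and so $\sum_l\xi_l\ge\nu q/2$ and $\|\xi\|^2\le9\nu^2q/4$. By (11), $v(y(\xi))\le v^*-a_1\nu q/4$. This contradicts $y(\xi)\in\Omega$ if $\varepsilon v^*<a_1\nu q/4$. Thus $c:=\min\{\nu^2/2,a_1\nu/8\}$ has the required property. □

We next describe the cuts at $0$ and at $y^\circ$. Define

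$$
N_+(a):=|\{i\notin S^\circ:|u_i^\circ|>\alpha a\}|,\qquad \varphi_+(a):=1-ra^2\qquad(a>0),
$$

$$
N_-(a):=|\{i\in S^\circ:|u_i^\circ|<\alpha a\}|,\qquad \varphi_-(a):=\beta-\frac{r(1-a)^2}{\alpha^2}\qquad(0<a<1).
$$

**Theorem 3.2** *There is a constant $K$ such that, for fixed $a$ and fixed $\delta>0$, the following statements hold w.h.p.*

(i) *$\|u(0)\|_\infty\le K$ and $\|u^\circ\|_\infty\le K$. Moreover,*
$$
\|u_{S^\circ}(0)\|^2=(1+o(1))k,\quad \|u^\circ_{S^\circ}\|^2=(\alpha^2+o(1))k,\quad \|\rho(y^\circ)\|^2=(1+o(1))(\alpha^2k+\sigma^2).
$$

(ii) *$N_\pm(a)\le p^{\varphi_\pm(a)+\delta}$. If $\varphi_\pm(a)>0$, then also $N_\pm(a)\ge p^{\varphi_\pm(a)-\delta}$.*

(iii) *For $0<a<1$, at most $p^{1-ra^2+\delta}$ indices $i\notin S^\circ$ have $|u_i(0)|>a$, and at most $p^{\beta-r(1-a)^2+\delta}$ indices $i\in S^\circ$ have $|u_i(0)|<a$.*

*Proof* Let $z\in\{0,y^\circ\}$. Put $\alpha_z:=1$ if $z=0$ and $\alpha_z:=\alpha$ if $z=y^\circ$, and set

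$$
\tau_z^2:=\frac{\alpha_z^2k+\sigma^2}{n},\qquad w_z:=\alpha_zB\mathbf 1+w,\qquad h_z:=B^Tw_z-\alpha_z\mathbf 1.
$$

By (2), $\tau_{y^\circ}^2=(\alpha^2+o(1))/(2r\log p)$ and $\tau_0^2\le(1+o(1))/(2r\log p)$. Since $w_z\sim\mathcal N(0,\tau_z^2\mathrm{Id})$, we have $\|w_z\|=(1+o(1))\tau_z\sqrt n$.

The restriction of $B$ to $\mathbf 1^\perp$ is independent of $w_z$. Hence the projection of $h_z$ onto $\mathbf 1^\perp$ has norm $(1+o(1))\tau_z\sqrt k$. With $b_1:=B\mathbf 1/\sqrt k$, the remaining component is

$$
\langle h_z,\mathbf 1\rangle/\sqrt k=\alpha_z\sqrt k\,(\|b_1\|^2-1)+\langle b_1,w\rangle.
$$

It has mean zero and variance at most $2\tau_z^2$, so it is $o(\tau_z\sqrt k)$.

For $z=0$ we have $\rho(0)=w_0$ and $u_{S^\circ}(0)=\mathbf 1+h_0$. For $z=y^\circ$, the identity $\lambda(1-\alpha)=\alpha$ shows that the solution of the subproblem on $S^\circ$ is

$$
(\lambda\mathrm{Id}+G)^{-1}B^Tb=(1-\alpha)\mathbf 1+(\lambda\mathrm{Id}+G)^{-1}h_z.
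$$

Therefore

$$
\rho(y^\circ)=w_z-B(\lambda\mathrm{Id}+G)^{-1}h_z,\qquad u^\circ_{S^\circ}=\alpha\mathbf 1+\lambda(\lambda\mathrm{Id}+G)^{-1}h_z.
$$

We now use (10) and $k=o(n)$. In both cases $\|\rho(z)\|=(1+o(1))\tau_z\sqrt n$, the coordinates of $u_{S^\circ}(z)$ have mean $\alpha_z+o(1)$, and its projection onto $\mathbf 1^\perp$ has norm $(1+o(1))\alpha_z\tau_z\sqrt k$. This proves the three displayed formulas in (i).

Let $O$ be an orthogonal matrix with $O\mathbf 1=\mathbf 1$. Replacing $B$ by $BO$ preserves the law of the data, leaves $\rho(z)$ unchanged, and replaces $u_{S^\circ}(z)$ by $O^Tu_{S^\circ}(z)$. Thus the direction of the above projection is uniform in $\mathbf 1^\perp$. After enlarging the probability space, we can write it as $(g-\bar g\mathbf 1)/\|g-\bar g\mathbf 1\|$, where $g=(g_i)_{i\in S^\circ}$ is a standard normal vector with coordinate mean $\bar g$.

The columns outside $S^\circ$ are independent of $\rho(z)$. Hence $u_i(z)=\|\rho(z)\|g_i/\sqrt n$ for $i\notin S^\circ$, again with independent standard normal variables $g_i$. Since $\tau_z\max_i|g_i|\le C$ w.h.p., we obtain, uniformly in $i$,

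$$
u_i(z)=\alpha_z(1+\tau_zg_i)+o(1)\ \ (i\in S^\circ),\qquad u_i(z)=\tau_zg_i+o(1)\ \ (i\notin S^\circ). \tag{12}
$$

This gives the bounds by $K$.

If the error terms in (12) are omitted, the counts in (ii) are binomial with means $p^{\varphi_\pm(a)+o(1)}$. Those in (iii) are binomial with means at most $p^{1-ra^2+o(1)}$ and $p^{\beta-r(1-a)^2+o(1)}$. Markov's inequality gives the upper bounds and Chebyshev's inequality gives the lower bounds. The error terms are absorbed by an arbitrarily small change of $a$, because all exponents are continuous in $a$. □

The iterates of OA depend on the data, so we need a description of the cuts that holds simultaneously for all assignments near $y^\circ$.

**Theorem 3.3** *Fix $\theta\in\,]0,\beta[$, and put $s:=\lfloor kp^{-\theta}\rfloor$ and $\chi:=p^{-\theta/3}$. W.h.p., every $y\in Y$ with $m(y)\le s$ satisfies $d(y)\le Cm(y)$ and*

$$
u_i(y)=\omega_i(u_i^\circ+\zeta_i),\qquad \omega_i=\begin{cases}\alpha^{-1}+o(1),& i\in M(y),\\ \alpha+o(1),& i\in F(y),\\ 1,&\text{otherwise},\end{cases} \tag{13}
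$$

*where the vector $\zeta=\zeta(y)$ obeys $\|\zeta_U\|^2\le C\chi^2d(y)$ for all $U$ with $|U|\le2s$.*

*Proof* Write $H:=H(y^\circ)$ and $Q:=A^TH^{-1}A$. The block of $Q$ on $S^\circ$ is $Q_1:=\lambda G(\lambda\mathrm{Id}+G)^{-1}$. It satisfies $0\preceq Q_1\preceq\lambda\mathrm{Id}$ and $\|Q_1-\alpha\mathrm{Id}\|=o(1)$. Let $\bar Q$ be the diagonal matrix with entries $\operatorname{tr}Q_1/k=\alpha+o(1)$ on $S^\circ$ and $\operatorname{tr}H^{-1}/n\in[1-k/n,1]$ elsewhere. We claim that w.h.p.

$$
\|(Q-\bar Q)_{UU}\|\le\chi\qquad\text{whenever }|U|\le4s. \tag{14}
$$

Fix a unit vector $\xi\in\mathbb R^p$. Let $\xi_1$ and $\xi_0$ be its parts on and off $S^\circ$, and let $A_0$ consist of the columns outside $S^\circ$. Then $\langle\xi,(Q-\bar Q)\xi\rangle$ is the sum of

$$
\langle\xi_1,Q_1\xi_1\rangle-\|\xi_1\|^2\frac{\operatorname{tr}Q_1}k,\qquad 2\langle H^{-1}B\xi_1,A_0\xi_0\rangle,\qquad \langle A_0\xi_0,H^{-1}A_0\xi_0\rangle-\|\xi_0\|^2\frac{\operatorname{tr}H^{-1}}n.
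$$

The law of $Q_1$ is invariant under orthogonal conjugation, so the spherical case of (9), applied to $Q_1/\lambda$, controls the first term. Given $B$, the second term is a centered normal variable with variance at most $4\lambda/n$, because $B^TH^{-2}B\preceq Q_1$. Given $B$, the Gaussian case of (9) controls the third term. Consequently,

$$
\Pr\big(|\langle\xi,(Q-\bar Q)\xi\rangle|>\chi/2\big)\le6e^{-ck\chi^2}.
$$

For each $U$ of size $4s$, take a $1/4$-net of the unit sphere of $\mathbb R^U$ with at most $9^{4s}$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. Thus (14) fails with probability at most $6(9p)^{4s}e^{-ck\chi^2}$. This tends to zero, since $s\log p=o(k\chi^2)$.

Now let $m(y)\le s$. Put

$$
h:=\operatorname{diag}(y^\circ-y)u(y),\qquad \zeta:=\lambda^{-1}(Q-\bar Q)h.
$$

The vector $h$ is supported on $M(y)\cup F(y)$, which has at most $2m(y)$ elements. By (14), $\|\zeta_U\|\le\chi\|h\|/\lambda$ whenever $|U|\le2s$. By (5),

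$$
u(y)=u^\circ+\lambda^{-1}\bar Qh+\zeta.
$$

Solving this equation coordinatewise gives (13), because $1-\alpha/\lambda=\alpha$ and $1+1/\lambda=1/\alpha$.

From (13) we get $\|h\|\le C(K\sqrt{2m(y)}+\chi\|h\|/\lambda)$, and hence $\|h\|^2\le Cm(y)$. Finally, (7) gives $d(y)=\lambda^{-2}\langle h,Qh\rangle$, which lies between $c\|h\|^2$ and $C\|h\|^2$ by (14). The bounds on $d(y)$ and $\zeta_U$ follow. □

We shall repeatedly use an elementary estimate. Let $\xi\in\mathbb R^p$ satisfy $\|\xi\|_\infty\le K$. Suppose that at most $D$ indices outside $S^\circ$ have $|\xi_i|>a$, and that at most $D$ indices in $S^\circ$ have $|\xi_i|<a'$. If $I\subset S^\circ$, $J\cap S^\circ=\emptyset$ and $|J|\le|I|=q$, then

$$
\|\xi_I\|\ge a'(\sqrt q-\sqrt D),\qquad \|\xi_J\|\le a\sqrt q+K\sqrt D. \tag{15}
$$

Suppose now that $r>1-\beta$. The left side of (3) decreases from $+\infty$ to $\sqrt{1-\beta}$ as $\gamma$ runs through $]-\infty,\beta]$. Hence (3) has a unique solution $\gamma<\beta$, and $\gamma$ has the sign of $1+\alpha\sqrt\beta-\sqrt r$. The number $a^*:=\sqrt{(1-\gamma)/r}$ lies in $]0,1[$ and satisfies

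$$
\varphi_+(a^*)=\varphi_-(a^*)=\gamma.
$$

Note that $\varphi_+$ is strictly decreasing and $\varphi_-$ is strictly increasing. Choose $0<a_0<a_0'<1$ with $1-ra_0^2<\beta$, and then fix $\theta\in\,]0,\beta[$ such that

$$
\beta-2\theta>\max\{\gamma,\ 1-ra_0^2,\ \beta-r(1-a_0')^2\}. \tag{16}
$$

Whenever $r>1-\beta$, the symbols $s$ and $\chi$ refer to this $\theta$. The next theorem locates all assignments that a given cut rates at least as well as $y^\circ$.

**Theorem 3.4** *Let $r>1-\beta$ and fix $\delta>0$. W.h.p., the following statements hold for all $y,z\in Y$.*

(i) *If $L_0(y)\le L_0(y^\circ)$, then $m(y)\le s$.*

(ii) *If $m(z)\le s$ and $L_z(y)\le L_z(y^\circ)$, then $m(y)\le s$ and $m(y)\le C\big(p^{\gamma+\delta}+\chi^2d(z)\big)$.*

*Proof* The inequality $L_z(y)\le L_z(y^\circ)$ says that $\|u_{M(y)}(z)\|\le\|u_{F(y)}(z)\|$.

For $z=0$, Theorem 3.2(iii) and (16) allow us to apply (15) with the levels $a_0,a_0'$ and $D=p^{\beta-2\theta}$. We get $(a_0'-a_0)\sqrt{m(y)}\le(K+1)\sqrt D$. As $D=o(s)$, this proves (i).

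For (ii), we may assume that $\delta<\theta$ and $m(y)>0$. Put $D:=p^{\gamma+\delta}$, so that $D=o(s)$. Choose $0<a_1<a^*<a_2<1$ such that $\varphi_+(a_1)$ and $\varphi_-(a_2)$ are less than $\gamma+\delta$. By Theorem 3.2(ii), w.h.p. $N_+(a_1)\le D$ and $N_-(a_2)\le D$.

Let $q:=\min\{m(y),s\}$. Let $I$ consist of $q$ indices in $M(y)$ with the smallest values $|u_i(z)|$. Let $J$ consist of $\min\{q,|F(y)|\}$ indices in $F(y)$ with the largest values. Since $|F(y)|\le m(y)$,

$$
\|u_I(z)\|^2\le\frac q{m(y)}\|u_{M(y)}(z)\|^2\le\frac q{m(y)}\|u_{F(y)}(z)\|^2\le\|u_J(z)\|^2.
$$

Apply (13) at $z$. For large $p$ we have $\omega_i\ge1$ on $S^\circ$ and $0<\omega_i\le1$ elsewhere. Therefore

$$
\|u^\circ_I\|-\|\zeta_I\|\le\|u^\circ_J\|+\|\zeta_J\|.
$$

Together with (15) and Theorem 3.3, this yields

$$
\alpha(a_2-a_1)\sqrt q\le(K+1)\sqrt D+C\chi\sqrt{d(z)}.
$$

Thus $q\le C(D+\chi^2d(z))$. The right side is $o(s)$, because $d(z)\le Cs$. Hence $q<s$, which means that $q=m(y)$. □

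We can now locate the optimal assignments and bound the certificates in the intermediate phase.

**Theorem 3.5** *Let $r>1-\beta$.*

(i) *If also $r>\alpha^2(1+\sqrt\beta)^2$, then w.h.p. $y^\circ$ is the only optimal assignment.*

(ii) *If $\gamma>0$, then w.h.p. $\log\kappa(0)\ge p^{\gamma-o(1)}$.*

*Proof* Let $y^*$ be any optimal assignment, and abbreviate $M:=M(y^*)$, $F:=F(y^*)$, $m:=m(y^*)$. We have

$$
L_{y^\circ}(y^*)\le v(y^*)\le v(y^\circ)=L_{y^\circ}(y^\circ).
$$

So $m\le s$ by Theorem 3.4(ii), and Theorem 3.3 applies to $y^*$. Inserting (13) into (6) gives

$$
0\ge\lambda\big(v(y^*)-v(y^\circ)\big)=\alpha^{-1}\|u^\circ_M\|^2-\alpha\|u^\circ_F\|^2+o(1)\,m.
$$

Here we used $\|u^\circ\|_\infty\le K$ and $\|\zeta_{M\cup F}\|\le C\chi\sqrt m$. Thus $\|u_M^\circ\|\le\alpha\|u_F^\circ\|+o(1)\sqrt m$. By (15), for any fixed $a_+>0$ and $a_-\in\,]0,1[$ with $\alpha a_+<a_-$,

$$
m\le C\max\{N_+(a_+),N_-(a_-)\}. \tag{17}
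$$

(i) The hypothesis says that $\alpha/\sqrt r<1-\alpha\sqrt{\beta/r}$. We can therefore choose $a_+>1/\sqrt r$ and $a_-<1-\alpha\sqrt{\beta/r}$ with $\alpha a_+<a_-$. Then $\varphi_+(a_+)$ and $\varphi_-(a_-)$ are negative, so both counts in (17) vanish w.h.p. Hence $y^*=y^\circ$.

(ii) Since $\alpha<1$, we can choose $a_-<a^*<a_+$ with $\alpha a_+<a_-$. Both exponents $\varphi_\pm(a_\pm)$ are then less than $\gamma$. By (17), w.h.p. $m\le p^{\gamma-\delta_0}$ for a fixed $\delta_0\in\,]0,\gamma[$.

Fix $0<\delta<\delta_0$ and put $q:=\lceil p^{\gamma-\delta}\rceil$. Then $m=o(q)$ and $q=o(s)$. Choose $0<a_1<a^*<a_2<1$ such that $\varphi_-(a_1)$ and $\varphi_+(a_2)$ exceed $\gamma-\delta$. By Theorem 3.2(ii), w.h.p. we can select $2q$ indices in $S^\circ$ with $|u_i^\circ|<\alpha a_1$ and $2q$ indices outside $S^\circ$ with $|u_i^\circ|>\alpha a_2$.

From these two groups, discard the indices in $M\cup F$ and those with $|\zeta_i(y^*)|>\alpha(a_2-a_1)/3$. By Theorem 3.3, at most $2m+C\chi^2m=o(q)$ indices are discarded. By (13), the remaining indices satisfy

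$$
y_i^*=1,\quad |u_i(y^*)|\le\frac{\alpha(2a_1+a_2)}3
$$

in the first group, and

$$
y_i^*=0,\quad \frac{\alpha(a_1+2a_2)}3\le|u_i(y^*)|\le K+1
$$

in the second. Thus $y^*$ has $q$ exchanges with constants independent of $p$. Theorem 3.1 gives $\log\kappa(0)\ge cp^{\gamma-\delta}$, and $\delta$ can be taken arbitrarily small. □

For $r<1-\beta$, the preceding argument does not locate the optimal assignment. We show instead that every assignment with $k$ ones has many exchanges.

**Theorem 3.6** *Let $r<1-\beta$. There are constants $c,\varepsilon_0>0$ such that w.h.p. $\kappa(\varepsilon_0)\ge e^{ck}$.*

*Proof* Since $v$ is nonincreasing, some optimal assignment has exactly $k$ ones. We consider only assignments with $k$ ones. Put

$$
\vartheta(y):=\frac{2\|\rho(y)\|^2\log p}n.
$$

By (10), $c\le\vartheta(y)\le C$. We first show that there are constants $\delta>0$ and $c_1<1-\beta$ such that w.h.p. every $y$ admits a set $R\subset\operatorname{supp}y$ with

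$$
|R|\ge\delta k,\qquad \|u_R(y)\|^2\le c_1\vartheta(y)|R|. \tag{18}
$$

*Case 1: $m(y)\le\delta k$.* Take $R:=S^\circ\cap\operatorname{supp}y$. By (5), (10) and Theorem 3.2(i), we have $\|\rho(y)-\rho(y^\circ)\|\le C\sqrt{\delta k}$, with $C$ independent of $\delta$. Hence

$$
\|u_R(y)\|\le(\alpha+C\sqrt\delta+o(1))\sqrt k,\qquad \vartheta(y)\ge(1-C\sqrt\delta)\,\vartheta(y^\circ).
$$

Also $\vartheta(y^\circ)=\alpha^2/r+o(1)$ and $|R|\ge(1-\delta)k$. For small $\delta$, it follows that

$$
\frac{\|u_R(y)\|^2}{\vartheta(y)|R|}\le r+C\sqrt\delta+o(1).
$$

Fix $\delta<1/2$ so small that the right side is at most $(r+1-\beta)/2$ for large $p$.

*Case 2: $m:=m(y)>\delta k$.* Take $R:=F:=F(y)$, which has $m$ elements, and write $u_F:=u_F(y)$. Let $\Pi$ be the orthogonal projection onto the span of $b$ and the columns of $B$. Its rank is at most $k+1$. The equation $H(y)\rho(y)=b$ shows that $\rho(y)+\lambda^{-1}A_Fu_F$ lies in this span. Therefore

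$$
\|u_F\|^2=\langle A_Fu_F,\rho(y)\rangle=\langle\Pi A_Fu_F,\rho(y)\rangle-\lambda^{-1}\|(\mathrm{Id}-\Pi)A_Fu_F\|^2.
$$

With

$$
X_F:=\frac{n\|\Pi A_F\|^2}{2m\log p},\qquad Z_F:=s_{\min}\big((\mathrm{Id}-\Pi)A_F\big),
$$

we obtain

$$
\frac{\|u_F\|^2}{\vartheta(y)\,m}\le\frac{X_F}{(1+Z_F^2/\lambda)^2}. \tag{19}
$$

Fix a set $F$ of size $m$ outside $S^\circ$, and condition on $B$ and $w$. Then $X_F$ and $Z_F$ are independent. By (8), for fixed $a>0$ and uniformly in $\delta k<m\le k$,

$$
\Pr(X_F>a)\le p^{-(a-o(1))m},\qquad \Pr(Z_F<1/2)\le e^{-(1/8-o(1))n}\le p^{-rm/5}.
$$

There are at most $(ep/m)^m=p^{(1-\beta+o(1))m}$ such sets $F$. Choose $0<\nu<\min\{1-\beta,r/5\}$ so small that

$$
\frac{1-\beta+\nu}{(1+1/(4\lambda))^2}\le1-\beta-\nu.
$$

A union bound over $m$ and $F$ shows that w.h.p. every $F$ satisfies $X_F\le1-\beta+\nu$, and no $F$ satisfies both $X_F>1-\beta-\nu$ and $Z_F<1/2$. The right side of (19) is then always at most $1-\beta-\nu$. This proves (18).

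Now choose $c_1<c_2<c_3<1-\beta$. By (18), at least $(1-c_1/c_2)\delta k$ indices in $\operatorname{supp}y$ satisfy $u_i(y)^2\le c_2\vartheta(y)$.

To find partners for them, fix $y$ and condition on $w$ and the columns in $S^\circ\cup\operatorname{supp}y$. For the other indices, of which there are at least $p-2k$, the variables $u_j(y)$ are independent and centered normal with variance $\vartheta(y)/(2\log p)$. The number of these indices with

$$
c_3\vartheta(y)\le u_j(y)^2\le\vartheta(y)
$$

is binomial with mean $p^{1-c_3+o(1)}$. Since $1-c_3>\beta$, Chernoff's inequality shows that it is less than $k$ with probability at most $\exp(-p^{1-c_3+o(1)})$. This permits a union bound over the at most $p^k$ assignments.

Thus w.h.p. every assignment with $k$ ones has at least $ck$ exchanges, with constants independent of $p$. As $v^*\le Ck$, the result follows from Theorem 3.1. □

We now state the OA algorithm for (1), with a relative tolerance $\varepsilon\in[0,1[$.

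**Algorithm 1** (Outer approximation for sparse ridge regression)

**Step 1.** Put $y_1:=0$ and $t:=1$.

**Step 2.** Solve $P(y_t)$, form the linearization $L_{y_t}$, and put $UBD^t:=\min_{l\le t}v(y_l)$.

**Step 3.** Solve the master program

$$
MP^t\quad\begin{cases}\min\limits_{y,\eta}&\eta\\ \text{s.t.}&L_{y_l}(y)\le\eta,\quad l=1,\dots,t,\\ &y\in Y.\end{cases} \tag{20}
$$

Let $LBD^t$ be its value. If $LBD^t\ge(1-\varepsilon)UBD^t$, stop and return an assignment that attains $UBD^t$. Otherwise let $y_{t+1}$ be any optimal assignment of (20), increase $t$ by one, and go to **Step 2**.

*Remark 3.1* For $\varepsilon=0$, this is the method of [9]. It is also Algorithm 1 of [4], applied to the minimization over $Y$ of the finite convex function $\sup_{z\in[0,1]^p}L_z$, which equals $v$ on the cube. The stopping test is then equivalent to infeasibility of (20) with the added constraint $\eta<UBD^t$.

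Let $T(\varepsilon)$ be the value of $t$ at termination. If the algorithm does not stop at iteration $t$, then $LBD^t<v(y_l)=L_{y_l}(y_l)$ for all $l\le t$, so $y_{t+1}$ is a new assignment. Together with Section 2, this gives

$$
\kappa(\varepsilon)\le T(\varepsilon)\le|Y|\le(p+1)^k. \tag{21}
$$

The following theorem is our main result.

**Theorem 3.7** *Suppose that (A1)–(A3) hold. Each of the following statements holds w.h.p., simultaneously for all ways of breaking ties in (20).*

(i) *If $r>(1+\alpha\sqrt\beta)^2$, then $T(0)$ is bounded by a constant that depends only on $\beta$, and Algorithm 1 with $\varepsilon=0$ returns $y^\circ$.*

(ii) *If $1-\beta<r<(1+\alpha\sqrt\beta)^2$, then*
$$
T(0)=\exp\big(p^{\gamma+o(1)}\big)\qquad\text{and}\qquad\kappa(0)=\exp\big(p^{\gamma+o(1)}\big),
$$
*where $\gamma\in\,]0,\beta[$ solves (3).*

(iii) *If $r>1-\beta$ and $\varepsilon\in\,]0,1[$ is fixed, then $T(\varepsilon)\le2$.*

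(iv) *If $r<1-\beta$, then, with the constants $c,\varepsilon_0$ of Theorem 3.6,*
$$
e^{ck}\le\kappa(\varepsilon)\le T(\varepsilon)\le(p+1)^k\qquad\text{for all } 0\le\varepsilon\le\varepsilon_0.
$$

*Proof* Statement (iv) follows from Theorem 3.6 and (21), since $\kappa$ is nonincreasing. Assume from now on that $r>1-\beta$, and fix $\delta>0$.

Let $d_t:=\min_{l\le t}d(y_l)$, and let $z\in\{y_1,\dots,y_t\}$ attain this minimum. Then $L_z$ is the highest of the current cuts at $y^\circ$. Since $y^\circ\in Y$, the next iterate satisfies

$$
L_z(y_{t+1})\le LBD^t\le\max_{l\le t}L_{y_l}(y^\circ)=L_z(y^\circ). \tag{22}
$$

For $t=1$, (22) and Theorem 3.4(i) give $m(y_2)\le s$. Hence $d(y_2)\le Cs=o(k)$ by Theorem 3.3. On the other hand, (7) and Theorem 3.2(i) give

$$
d(0)=\lambda^{-2}\langle u_{S^\circ}(0),Q_1u_{S^\circ}(0)\rangle\ge ck,
$$

with $Q_1$ as in the proof of Theorem 3.3. Therefore $z\ne y_1$ whenever $t\ge2$.

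By induction, (22) and Theorem 3.4(ii) now show that, for $2\le t<T(0)$,

$$
m(y_{t+1})\le s,\qquad m(y_{t+1})\le C(p^{\gamma+\delta}+\chi^2d_t). \tag{23}
$$

By Theorem 3.3, $d_{t+1}\le Cm(y_{t+1})\le Cp^{\gamma+\delta}+\chi d_t$ for large $p$. Recall that $\chi=p^{-\theta/3}$, and note that $d_2\le p$. It follows that $d_t\le Cp^{\gamma+\delta}+1$ for $t\ge t_0:=2+\lceil3/\theta\rceil$. By (23), all iterates after $y_{t_0}$ satisfy

$$
m(y)\le m_0:=\lfloor C(p^{\gamma+\delta}+\chi^2)\rfloor.
$$

An assignment is determined by $M(y)$ and $F(y)$, so at most $(p+1)^{2m_0}$ assignments have this property. Since the iterates are distinct,

$$
T(0)\le t_0+(p+1)^{2m_0}. \tag{24}
$$

(i) Here $\gamma<0$. Taking $\delta<-\gamma$ gives $m_0=0$ for large $p$, and so $T(0)\le t_0+1$. Since $r>1$, condition (16) holds with $a_0=1-\beta/4$, $a_0'=1-\beta/8$ and $\theta=\beta^2/200$. Thus $t_0$ can be chosen to depend only on $\beta$. As $1+\alpha\sqrt\beta>\alpha(1+\sqrt\beta)$, the returned optimal assignment is $y^\circ$ by Theorem 3.5(i).

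(ii) Here $\gamma>0$. Since $\delta$ is arbitrary, (24) gives $\log T(0)\le p^{\gamma+o(1)}$. Theorem 3.5(ii) and (21) give the remaining inequalities.

(iii) Suppose that the second iteration is reached, and let $y'$ minimize $L_{y_2}$ over $Y$. By Theorem 3.4(ii), $m(y')\le s$. The set $\operatorname{supp}y'\setminus\operatorname{supp}y_2$ is contained in $U:=F(y')\cup M(y_2)$, and $|U|\le2s$. By Theorem 3.3,

$$
UBD^2-LBD^2\le v(y_2)-L_{y_2}(y')\le\lambda^{-1}\|u_U(y_2)\|^2\le Cs.
$$

Since $UBD^2\ge ck$ by (10), the relative gap is at most $Cp^{-\theta}$, which is less than $\varepsilon$ for large $p$. □

*Remark 3.2* Exact termination becomes fast strictly later than problem (1) becomes statistically correct. The interval

$$
\max\{1-\beta,\ \alpha^2(1+\sqrt\beta)^2\}<r<(1+\alpha\sqrt\beta)^2
$$

is nonempty for all $\lambda$ and $\beta$. On it, w.h.p. the planted support is the only optimal assignment, but every $0$-certificate has superpolynomial size. Even starting OA at the optimum does not remove this cost. For example, let $\lambda=1$, $\beta=1/2$ and $\sigma=0$. The interval is then approximately $0.73<r<1.83$, and at $n\sim2k\log p$ one finds $\gamma\approx0.35$.

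*Remark 3.3* For $\sigma=0$, the lower threshold reads $n\sim2k\log(p/k)$. It coincides with the recovery threshold of $\ell_1$ minimization [11]. Below it, OA needs exponentially many iterations for every fixed ridge weight, although it solves an integer program in each of them. The upper threshold reads $n\sim2(1+\alpha\sqrt\beta)^2k\log p$. Its constant decreases, as $\lambda\downarrow0$, to that of the Lasso threshold $2k\log(p-k)$ in [12].

## 4 Conclusions

For sparse ridge regression under (A1)–(A3), we have replaced the enumeration bound for OA by a phase diagram with two sharp thresholds. For a small fixed tolerance, the number of iterations falls from $\exp(\Omega(k))$ to at most two at $r=1-\beta$. For exact termination, it becomes bounded above $r=(1+\alpha\sqrt\beta)^2$, and between the thresholds it equals $\exp(p^{\gamma+o(1)})$. No choice of linearization points or of disjunctions in the binary variables improves $\gamma$ while the same relaxation is used.

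The results count iterations and leaves, and they do not bound the time needed to solve a master program. They do not cover the two critical values of $r$, ridge weights that vanish as $p$ grows, master programs in a lifted space, or stronger relaxations. Inequality (22) and the covering argument based on (11) do not depend on the Gaussian model, so they are available for other convex MINLPs with binary variables.

## References

1. Duran, M., Grossmann, I.E.: An outer-approximation algorithm for a class of mixed-integer nonlinear programs. Math. Program. **36**, 307–339 (1986)
2. Fletcher, R., Leyffer, S.: Solving mixed integer nonlinear programs by outer approximation. Math. Program. **66**, 327–349 (1994)
3. Bonami, P., et al.: An algorithmic framework for convex mixed integer nonlinear programs. Discret. Optim. **5**, 186–204 (2008)
4. Wei, Z., Ali, M.M.: Outer approximation algorithm for one class of convex mixed-integer nonlinear programming problems with partial differentiability. J. Optim. Theory Appl. **167**, 644–652 (2015)
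5. Wei, Z., Liu, H.-Y., Zeng, B.: New outer approximation algorithms for nonsmooth convex MINLP problems. arXiv:2602.04122 (2026)
6. Tamm, E., Kronqvist, J.: Separation, constraint qualifications, and cycling in outer approximation. arXiv:2606.26897 (2026)
7. Hijazi, H., Bonami, P., Ouorou, A.: An outer-inner approximation for separable mixed-integer nonlinear programs. INFORMS J. Comput. **26**, 31–44 (2014)
8. Basu, A., Jiang, H., Kerger, P., Molinaro, M.: Information complexity of mixed-integer convex optimization. arXiv:2308.11153 (2023)
9. Bertsimas, D., Van Parys, B.: Sparse high-dimensional regression: exact scalable algorithms and phase transitions. Ann. Stat. **48**, 300–323 (2020)
10. Pilanci, M., Wainwright, M.J., El Ghaoui, L.: Sparse learning via Boolean relaxations. Math. Program. **151**, 63–87 (2015)
11. Donoho, D.L., Tanner, J.: Counting faces of randomly projected polytopes when the projection radically lowers dimension. J. Am. Math. Soc. **22**, 1–53 (2009)
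12. Wainwright, M.J.: Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). IEEE Trans. Inf. Theory **55**, 2183–2202 (2009)
13. Gamarnik, D., Zadik, I.: Sparse high-dimensional linear regression. Estimating squared error and a phase transition. Ann. Stat. **50**, 880–903 (2022)
14. Dey, S.S., Dubey, Y., Molinaro, M.: Branch-and-bound solves random binary IPs in poly$(n)$-time. Math. Program. **200**, 569–587 (2023)
15. Dey, S.S., Dubey, Y., Molinaro, M.: Lower bounds on the size of general branch-and-bound trees. Math. Program. **198**, 539–559 (2023)
16. Blumensath, T., Davies, M.E.: Iterative hard thresholding for compressed sensing. Appl. Comput. Harmon. Anal. **27**, 265–274 (2009)
17. Genovese, C.R., Jin, J., Wasserman, L., Yao, Z.: A comparison of the lasso and marginal regression. J. Mach. Learn. Res. **13**, 2107–2143 (2012)
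18. Davidson, K.R., Szarek, S.J.: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol. I, pp. 317–366. North-Holland, Amsterdam (2001)
19. Vershynin, R.: High-Dimensional Probability. Cambridge University Press, Cambridge (2018)
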